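\documentclass[11pt]{article}

\usepackage[letterpaper,top=2.2cm,bottom=2.2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\rankTT}{\operatorname{rank}_{\mathrm{TT}}}
\newcommand{\TTSVD}{\operatorname{TT\text{-}SVD}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{Restricted Isometry for Quantized Tensor Trains\\ by Counting Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

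\begin{document}
\maketitle

\begin{abstract}
A vector of length $2^d$ can be read as a tensor with $d$ binary modes. Shao
proved that randomly sampled Walsh--Hadamard measurements have a uniform
restricted isometry property on such tensors when they have bounded
tensor-train (TT) rank and few low-order interactions. We give a simpler proof
that uses no covering argument. Tensors with TT rank at most $r$ and at most
$q$ nonzero entries have at most $(q+1)^{2dr^2}$ different supports, by a few
lines of linear algebra. The theorem is then a union bound of the textbook
estimate for one support. We also prove that estimate directly, so the argument
quotes no concentration or entropy bound. The resulting measurement requirement
is at most one third of the original one for all values of the parameters, and
it applies to every sparse tensor of bounded TT rank.
\end{abstract}

\section{Introduction}

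A signal in $\RR^N$ can be identified from far fewer than $N$ linear
measurements if it belongs to a sufficiently small model class. The usual
certificate is a restricted isometry property (RIP), which says that the
measurements nearly preserve the norm of every member of the class. For random
measurements, the main task in proving an RIP is to reduce these infinitely
many conditions to finitely many.

Let $N=2^d$, and regard a signal as a tensor
$\X\in\RR^{2\times\cdots\times2}$. A tensor-train (TT) representation of $\X$
is known as a quantized tensor train. Shao~\cite{shao} introduced the class
$\M_{r,s,k}(C)$ of tensors that have TT rank at most $r$, have norm at most
$C$, and are sums of $k$ components involving at most $s$ modes each. The
measurement operator $\mathcal A$ consists of $m$ independent, uniformly chosen
rows of the Walsh--Hadamard matrix, suitably rescaled.
Section~\ref{sec:prelim} gives the definitions. Shao's main result
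\cite[Theorem~4.3]{shao} states that if $\varepsilon,\delta\in(0,1)$ and
\begin{equation}
\label{eq:shao}
    m\geq\frac{16k2^s}{\varepsilon^2}
    \left[\log\frac2\delta
    +2dr^2\log\left(\frac{16Kd\sqrt r\,k2^s}{\varepsilon}\right)\right],
\end{equation}
then, with probability at least $1-\delta$, every $\X\in\M_{r,s,k}(C)$
satisfies
\begin{equation}
\label{eq:rip}
    \left|\|\mathcal A(\X)\|_2^2-\|\X\|_F^2\right|
    \leq\varepsilon\|\X\|_F^2 .
\end{equation}
Here $K$ is an absolute constant such that, for $0<\eta\le1$, the tensors of TT
rank at most $r$ in the unit ball can be covered by at most
$(Kd\sqrt r/\eta)^{2dr^2}$ balls of radius $\eta$. Any such constant satisfies
$K\geq1/2$, as the case $d=2$, $r=\eta=1$ shows. We need nothing else about $K$.

We obtain the finite reduction from the supports of the tensors. The rank
constraint permits only a small number of supports, and one matrix estimate
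handles all tensors with a given support. Earlier work enters in three ways.

\paragraph{Uniform bounds for low-rank tensors.}
The proof in~\cite{shao} applies Bernstein's inequality to a fixed tensor and
quotes the TT covering estimate of Rauhut, Schneider, and
Stojanac~\cite{rss}. That estimate is obtained by orthogonalizing the cores,
covering each core, and propagating the errors along the train. The net must
then be moved into the model class, the effect of rounding on the measurements
must be bounded, and the mesh must be tuned to $\varepsilon$. Zhang and
Kileel~\cite[Theorem~2.7]{zk} give a general alternative for subsets of
polynomial images. They replace nets by norming sets, whose sizes are
controlled through Hilbert functions and B\'ezout's theorem. Our argument needs
neither construction.

\paragraph{Conditioning on a fixed support.}
The conditioning of a fixed set of columns of a sampled orthonormal system is
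well understood. Lemma~\ref{lem:fixed} below is the Walsh case
of~\cite[Theorem~12.12]{fr}, where it is derived from the matrix Bernstein
inequality. Shao derives it in the same way for one particular set of columns,
in order to analyze an initializer~\cite[Lemma~5.1]{shao}. Our proof is a short
version of the trace-moment method of Cand\`es, Romberg, and Tao~\cite{crt},
Rauhut~\cite{rauhut}, and Gr\"ochenig, P\"otscher, and Rauhut~\cite{gpr}.
Summing the moments into an exponential lets us avoid enumerating set
partitions. Taking a union bound over the admissible supports is the standard
device of model-based compressed sensing~\cite{bd,bcdh}.

\paragraph{Zero patterns of polynomials.}
We count supports by the linear-independence argument of R\'onyai, Babai, and
Ganapathy~\cite{rbg}. Its form for patterns with few nonzero entries appears
in Hall, Hogben, Martin, and Shader~\cite[Theorem~4.1]{hhms}. Zero-pattern
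bounds were applied to sparse low-rank matrices there and by Alon et
al.~\cite{abgmm}, and sign patterns of tensor networks were counted by Khavari
and Rabusseau~\cite{kr}. Both of our ingredients therefore come from known
methods. The contribution is the observation that together they prove Shao's
theorem without any approximation step.

\subsection{Contributions}
\begin{itemize}
    \item The uniform RIP of~\cite{shao} is given a self-contained proof. For a
    reader who takes the textbook fixed-support estimate for granted, the whole
    proof is Lemma~\ref{lem:supports} and a union bound.
    \item The statement is strengthened. With $q=k2^s$, the factor
    $\log(16Kd\sqrt r\,q/\varepsilon)$ becomes $\log(q+1)$, all constants are
    explicit, and the $q$ nonzero entries may lie anywhere.
    \item The uniqueness and initialization guarantees of~\cite{shao} follow
    with no further probabilistic estimate.
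\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} defines the model and the measurements.
Section~\ref{sec:rip} proves the RIP and deduces uniqueness.
Section~\ref{sec:init} records the consequence for initialization, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Throughout, $d\geq2$ and $r,q,k,m\geq1$ are integers, $N=2^d$, and
$[m]=\{1,\ldots,m\}$. Logarithms are natural. Tensor entries are indexed by
$a=(a_1,\ldots,a_d)\in\FF_2^d$, and indices are added modulo two. The vector
$\operatorname{vec}(\X)\in\RR^N$ lists the entries of $\X$, and
$\|\X\|_F=\|\operatorname{vec}(\X)\|_2$. The support of $\X$ is
$\supp\X=\{a:\X(a)\neq0\}$. For a matrix, $\|\cdot\|_2$ is the spectral norm.
A subscript $T\subseteq\FF_2^d$ selects the entries of a vector, or the columns
of a matrix, that are indexed by $T$.

\subsection{Tensor-train decomposition}
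A tensor has $\rankTT(\X)\leq r$ if it can be written as
\begin{equation}
\label{eq:tt}
    \X(a)=\mathbf G_1(a_1)\mathbf G_2(a_2)\cdots\mathbf G_d(a_d),
    \qquad a\in\FF_2^d,
\end{equation}
with all inner dimensions at most $r$~\cite{oseledets}. After padding with
zeros, we may assume that the matrices $\mathbf G_j(0)$ and $\mathbf G_j(1)$
have size $1\times r$ for $j=1$, size $r\times1$ for $j=d$, and size
$r\times r$ otherwise. These matrices have at most $2dr^2$ entries in total,
which we call the core entries.

\subsection{Structured recovery model}
For $0\leq s\leq d$, the set $\LC_k(s)$ consists of the sums
$\X_1+\cdots+\X_k$ in which each $\X_t$ is supported on
$\{a:a_j=0\text{ for all }j\notin S_t\}$ for some $S_t\subseteq[d]$ with
$|S_t|\leq s$. The model class is
\[
    \M_{r,s,k}(C)\coloneqq
    \{\X\in\LC_k(s):\rankTT(\X)\leq r,\ \|\X\|_F\leq C\}.
\]
Its members have at most $k2^s$ nonzero entries.

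The orthogonal Walsh--Hadamard matrix has entries
$N^{-1/2}(-1)^{\nu\cdot a}$, where $\nu,a\in\FF_2^d$. Let
$\nu_1,\ldots,\nu_m$ be independent and uniform on $\FF_2^d$. Keeping these
rows and multiplying by $\sqrt{N/m}$ gives
\[
    \mathbf A(\ell,a)=\frac{(-1)^{\nu_\ell\cdot a}}{\sqrt m},
    \qquad
    \mathcal A(\X)\coloneqq\mathbf A\operatorname{vec}(\X).
\]
Note that $\EE(-1)^{\nu_\ell\cdot\sigma}$ equals $1$ for $\sigma=0$ and equals
$0$ for every other $\sigma\in\FF_2^d$.

\section{Restricted isometry and uniqueness}
\label{sec:rip}

\subsection{RIP for sparse tensors of bounded TT rank}

We treat one support, count the supports, and take a union bound. The first
lemma is the standard estimate~\cite[Theorem~12.12]{fr} and does not involve
tensor ranks. We include a proof so that nothing is imported.

\begin{lemma}[Fixed-support concentration]
\label{lem:fixed}
If $T\subseteq\FF_2^d$, $1\leq|T|\leq q$, and $\varepsilon\in(0,1)$, then
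\[
    \PP\left(\|\mathbf A_T^*\mathbf A_T-\mathbf I\|_2\geq\varepsilon\right)
    \leq2q\exp\left(-\frac{3m\varepsilon^2}{8q}\right).
\]
\end{lemma}

\begin{proof}
Write
$\mathbf W\coloneqq m(\mathbf A_T^*\mathbf A_T-\mathbf I)
=\sum_{\ell=1}^m\mathbf Z_\ell$, where $\mathbf Z_\ell$ has zero diagonal and
$\mathbf Z_\ell(a,b)=(-1)^{\nu_\ell\cdot(a+b)}$ for distinct $a,b\in T$.

Fix a word $(\ell_1,\ldots,\ell_p)\in[m]^p$ in which the letter $\ell$ occurs
$n_\ell$ times. Expanding the trace and averaging over each $\nu_\ell$ shows
that $\EE\tr(\mathbf Z_{\ell_1}\cdots\mathbf Z_{\ell_p})$ is the number of
closed walks $v_0,v_1,\ldots,v_p=v_0$ in $T$ whose steps $v_{i-1}+v_i$ are
nonzero and satisfy
\begin{equation}
\label{eq:walk}
    \sum_{i:\,\ell_i=\ell}(v_{i-1}+v_i)=0
    \qquad\text{for every }\ell\in[m].
\end{equation}
There is no such walk if some letter occurs exactly once. Otherwise, choose
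$v_0,\ldots,v_p$ in order. Each vertex has at most $q$ possible values, and
\eqref{eq:walk} determines $v_i$ whenever $i$ is the last occurrence of a
letter. In both cases,
\[
    0\leq\EE\tr(\mathbf Z_{\ell_1}\cdots\mathbf Z_{\ell_p})
    \leq q\prod_{\ell=1}^m c_{n_\ell},
    \qquad
    c_0=1,\quad c_1=0,\quad c_n=q^{n-1}\ \ (n\geq2).
\]

Exactly $p!/(n_1!\cdots n_m!)$ words have the multiplicities
$n_1,\ldots,n_m$. Hence, with $\theta=3\varepsilon/4$, the exponential series
gives
\[
    \EE\tr e^{\pm\theta\mathbf W/q}
    \leq q\left(\sum_{n\geq0}\frac{c_n\theta^n}{q^n\,n!}\right)^{m}
    =q\left(1+\frac1q\sum_{n\geq2}\frac{\theta^n}{n!}\right)^{m}
    \leq q\exp\left(\frac{2m\theta^2}{3q}\right).
\]
The last step uses
$\sum_{n\geq2}\theta^n/n!\leq\frac{\theta^2}{2}\sum_{j\geq0}(\theta/3)^j
\leq\frac23\theta^2$. Since $\mathbf W$ is symmetric,
$\|\mathbf W\|_2\geq m\varepsilon$ implies
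$\tr e^{\theta\mathbf W/q}+\tr e^{-\theta\mathbf W/q}
\geq e^{m\theta\varepsilon/q}$. By Markov's inequality, this has probability at
most
\[
    2q\exp\left(\frac mq\left(\frac23\theta^2-\theta\varepsilon\right)\right)
    =2q\exp\left(-\frac{3m\varepsilon^2}{8q}\right).\qedhere
\]
\end{proof}

The rank assumption is used only in the next lemma, which applies the argument
of~\cite{rbg} to the representation~\eqref{eq:tt}.

\begin{lemma}[Number of supports of TT tensors]
\label{lem:supports}
Let $\mathfrak T$ be the family of supports of the tensors with TT rank at most
$r$ and at most $q$ nonzero entries. Then $|\mathfrak T|\leq(q+1)^{2dr^2}$.
\end{lemma}

\begin{proof}
Let $\X_g$ be the tensor~\eqref{eq:tt} with core entries $g$. For
$T\in\mathfrak T$, define the polynomial
\[
    P_T(g)\coloneqq\prod_{a\in T}\X_g(a),
    \qquad\text{so that}\qquad
    P_T(g)\neq0\iff T\subseteq\supp\X_g.
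\]
Each factor has degree at most one in each of the at most $2dr^2$ variables.
All the $P_T$ therefore lie in a space of dimension at most $(q+1)^{2dr^2}$,
and it suffices to show that they are linearly independent. Suppose that
$\sum_T\lambda_TP_T=0$ is a nontrivial relation. Take a smallest
$U\in\mathfrak T$ with $\lambda_U\neq0$, and take $g$ with $\supp\X_g=U$. At
this $g$, the sum has exactly one nonzero term, namely $\lambda_UP_U(g)$. This
is a contradiction.
\end{proof}

\begin{theorem}[Uniform RIP]
\label{thm:rip}
Let $\varepsilon,\delta\in(0,1)$, and suppose that
\begin{equation}
\label{eq:new}
    m\geq\frac{8q}{3\varepsilon^2}
    \left[\log\frac{2q}{\delta}+2dr^2\log(q+1)\right].
\end{equation}
With probability at least $1-\delta$, inequality~\eqref{eq:rip} holds
simultaneously for all tensors with TT rank at most $r$ and at most $q$ nonzero
entries. In particular, under condition~\eqref{eq:shao}, it holds on all of
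$\M_{r,s,k}(C)$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
By the two lemmas, $\|\mathbf A_T^*\mathbf A_T-\mathbf I\|_2<\varepsilon$ for
all nonempty $T\in\mathfrak T$, except on an event of probability at most
\[
    (q+1)^{2dr^2}\cdot2q\exp\left(-\frac{3m\varepsilon^2}{8q}\right)\leq\delta.
\]
Outside that event, let $\X\neq0$ be as in the statement, and put $T=\supp\X$
and $\mathbf x=\operatorname{vec}(\X)$. Then
\[
    \left|\|\mathcal A(\X)\|_2^2-\|\X\|_F^2\right|
    =\left|\mathbf x_T^*(\mathbf A_T^*\mathbf A_T-\mathbf I)\mathbf x_T\right|
    \leq\varepsilon\|\X\|_F^2.
\]
The case $\X=0$ is immediate.

For the last assertion, take $q=k2^s$. Since $K\geq1/2$, we have
$q+1\leq16Kd\sqrt r\,q/\varepsilon$. Also $\log q\leq2dr^2\log(q+1)$. The
bracket in~\eqref{eq:new} is thus at most twice the bracket
in~\eqref{eq:shao}, and the right-hand side of~\eqref{eq:new} is at most one
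third of that of~\eqref{eq:shao}.
\end{proof}

\begin{remark}[Comparison with other RIP bounds]
Fix $\varepsilon$, $\delta$, and $r$, and let $q\geq2$.
Condition~\eqref{eq:new} asks for $\mathcal O(q\log q\log N)$ measurements,
whereas~\eqref{eq:shao} asks for $\mathcal O(q\log(q\log N)\log N)$. Haviv and
Regev~\cite{hr} need $\mathcal O(q\log^2q\log N)$ measurements for arbitrary
$q$-sparse vectors. As noted in~\cite[Remark~4.4]{shao},
whether~\eqref{eq:shao} improves on their bound depends on the relative sizes
of $q$ and $N$. Condition~\eqref{eq:new} saves a factor of order $\log q$ in
every regime. Combining~\cite[Theorem~2.7]{zk} with Bernstein's inequality
gives $\mathcal O(q\log d\log N)$ with unspecified constants. That is of
smaller order than~\eqref{eq:new} only when $q$ is superpolynomial in $d$.
\end{remark}

\begin{remark}[Role of the rank constraint]
One could instead take the union bound over the $\binom ds^k$ choices of
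$S_1,\ldots,S_k$ of size $s$. This replaces $2dr^2\log(q+1)$ in~\eqref{eq:new}
by $k\log\binom ds$. The resulting requirement is quadratic in $k$ and does not
give~\eqref{eq:shao} in general. Lemma~\ref{lem:supports} removes the extra
factor of $k$.
\end{remark}

\subsection{Uniqueness of noiseless recovery}

Uniqueness follows by applying the RIP to differences, as
in~\cite[Corollary~4.6]{shao}.

\begin{corollary}[Uniqueness]
Suppose that~\eqref{eq:new} holds with $q=k2^{s+1}$ and with $2r$ in place of
$r$. With probability at least $1-\delta$, every $\X^\star\in\M_{r,s,k}(C)$ is
the only minimizer of $\|\mathcal A(\X)-\mathcal A(\X^\star)\|_2$ over
$\X\in\M_{r,s,k}(C)$.
\end{corollary}

\begin{proof}
The minimum is zero, so a minimizer $\X$ satisfies
$\mathcal A(\X-\X^\star)=0$. The difference $\X-\X^\star$ has at most
$k2^{s+1}$ nonzero entries. It has TT rank at most $2r$, as one sees by
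combining the two representations~\eqref{eq:tt} in blocks. Since
$\varepsilon<1$, Theorem~\ref{thm:rip} forces $\X-\X^\star=0$.
\end{proof}

\section{Consequence for the structure-aware initialization}
\label{sec:init}

Let $T_s$ be the set of $a\in\FF_2^d$ with at most $s$ nonzero coordinates, and
let $D_s=|T_s|=\sum_{j=0}^s\binom dj$. The tensors supported on $T_s$ form a
space $\mathcal V_s\supseteq\M_{r,s,k}(C)$, with orthogonal projector
$\mathcal P_{\mathcal V_s}$. Given measurements of $\X$ and a rank vector
$\mathbf r$, Shao's initializer is
\[
    \X_{\mathrm{init}}\coloneqq\TTSVD_{\mathbf r}(\widetilde\X),
    \qquad
    \widetilde\X\coloneqq\mathcal P_{\mathcal V_s}\mathcal A^*\mathcal A(\X).
\]
We write $\rankTT(\mathcal Y)\leq\mathbf r$ when $\mathcal Y$ has a
representation~\eqref{eq:tt} whose inner dimensions are bounded by the entries
of $\mathbf r$. The truncated TT-SVD satisfies~\cite[Corollary~2.4]{oseledets}
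\begin{equation}
\label{eq:ttsvd}
    \|\mathcal Z-\TTSVD_{\mathbf r}(\mathcal Z)\|_F
    \leq\sqrt{d-1}\,\|\mathcal Z-\mathcal Y\|_F
    \qquad\text{whenever }\rankTT(\mathcal Y)\leq\mathbf r.
\end{equation}
The following is~\cite[Theorem~5.4]{shao}, with the same constants. The
deduction is Shao's, with Lemma~\ref{lem:fixed} in place of the matrix
Bernstein inequality.

\begin{corollary}[Uniform initialization error]
Let $\varepsilon,\delta\in(0,1)$ and $\alpha_d=1+\sqrt{d-1}$, and suppose that
\[
    m\geq\frac{8D_s\alpha_d^2}{3\varepsilon^2}\log\frac{2D_s}{\delta}.
\]
With probability at least $1-\delta$, the bound
$\|\X_{\mathrm{init}}-\X\|_F\leq\varepsilon\|\X\|_F$ holds for all
$\X\in\mathcal V_s$ and all $\mathbf r$ with $\rankTT(\X)\leq\mathbf r$.
\end{corollary}

\begin{proof}
On $\mathcal V_s$, the map $\X\mapsto\widetilde\X$ has matrix
$\mathbf A_{T_s}^*\mathbf A_{T_s}$. By Lemma~\ref{lem:fixed}, with probability
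at least $1-\delta$ we have
$\|\widetilde\X-\X\|_F\leq(\varepsilon/\alpha_d)\|\X\|_F$ for all
$\X\in\mathcal V_s$. The triangle inequality and~\eqref{eq:ttsvd}, with
$\mathcal Z=\widetilde\X$ and $\mathcal Y=\X$, give
$\|\X_{\mathrm{init}}-\X\|_F\leq\alpha_d\|\widetilde\X-\X\|_F$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For sparse tensors, a bound on the TT rank limits where the nonzero entries can
lie. This alone yields the uniform RIP of~\cite{shao}, with fewer measurements.
Because no tensor is approximated by another, the proof needs no normalization
of the cores, no net, and no perturbation estimate. A single fixed-support
bound serves for both the RIP and the initializer. The support count uses only
that each tensor entry has degree at most one in each core entry, so it applies
equally to other tensor networks, with the number of core entries in place of
$2dr^2$. We do not know whether the factor $\log(q+1)$ in~\eqref{eq:new} can be
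replaced by a constant.

\end{document}
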